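\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[letterpaper,textwidth=6.5in,textheight=8.95in,centering]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dt}{\Delta t}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\tr}{\operatorname{Tr}}
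\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Every Order Below One for Boundary-Stopped Cubature Schemes]
{Every Order Below One for Boundary-Stopped Cubature Schemes:
$W^{1,2}_\infty$ Solutions of Weakly Nondegenerate Bellman Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the boundary-stopped positive cubature scheme for parabolic
Hamilton--Jacobi--Bellman equations with Dirichlet data. The domain and the
coefficients are smooth, the boundary has a common strict barrier, and the
diffusion directions of all controls together span the state space. Each
single diffusion may be rank deficient and tangent to the boundary. Suppose that
$\partial_tu$ and $D^2u$ are bounded and that the cubature has Gaussian moments
up to degree $2k+1$. Then, for $h^2\le\Delta t\le1$,
\[
\|u-u_h\|_\infty\le C\Bigl(\Delta t^{\alpha}+\frac{h^2}{\Delta t}\Bigr)
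\qquad\text{for every }0<\alpha<\frac{2k}{2k+1}.
\]
In this class, every symmetric degree-two cubature therefore attains all orders
below $4/5$ in $h$, and each order below one is attained by a fixed
Gauss--Hermite rule. An example shows that no cubature exceeds order one in
the regime $h^2\ll\Delta t$. We verify the regularity hypothesis for smooth
compatible data under a condition at the boundary points where a diffusion is
tangent.
\end{abstract}

\maketitle

\section{Introduction}

The value function of a controlled diffusion stopped at the boundary of a
domain solves a Dirichlet problem for a Hamilton--Jacobi--Bellman (HJB)
equation. If the diffusions are degenerate, smooth data need not give a
classical solution, and bounded second derivatives are the most one can
generally expect. Monotone, stable and consistent schemes converge without any
smoothness, provided that comparison holds \cite{BS}. The question is how fast.

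Semi-Lagrangian schemes are monotone for arbitrary diffusion matrices
\cite{CF,DJ}, but their stencils have width $\sqrt{\dt}$ and cross the
boundary. Testing for exit only at the end of a step costs an error of order
$\sqrt{\dt}$, as for the killed Euler scheme \cite{Gobet}. Milstein and
Tretyakov \cite{MT} and Carlini, Picarelli, and Silva \cite{CPS} instead
shorten the branches at the boundary and rebalance their weights. Xu and Yue
\cite{XY} extend this construction to arbitrary symmetric positive cubatures.
Its purpose is to retain the formal accuracy $\dt+h^2/\dt$, which is first
order when $\dt\asymp h$.

The known bounds for nonsmooth solutions are far from this order. They rest on
Krylov's shaking of coefficients \cite{K00} and on the switching systems of
Barles and Jakobsen \cite{BJ}. For Lipschitz data they give time order $1/4$
in the whole space \cite{DJ,JPR}, and in cylinders for schemes without
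interpolation \cite{DK07}. For the fully discrete stopped scheme, Xu and Yue,
building on \cite{PRR}, prove $O(h^{1/7})$ and observe orders near one in
computations. Better bounds are known under additional structure: constant
coefficients \cite{DK06}, uniform ellipticity \cite{K12}, or the convex
envelope equation, whose solution is affine along segments \cite{LN}. Bounded
second derivatives alone do not help much in the standard argument. Mollifying
at scale $\eps$ and bounding the truncation error in absolute value gives
$\eps^2+\dt\,\eps^{-2}\ge2\sqrt{\dt}$, which is the very error that stopping is
meant to remove.

We show that the stopped scheme comes arbitrarily close to its formal order.
We assume smooth coefficients, a smooth boundary with a common strict barrier,
weak nondegeneracy (the controls jointly diffuse in every direction), and
$u\in W^{1,2}_\infty$. For a cubature of degree $2k+1$ and a suitable time
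step, Theorem~\ref{thm:main} gives
\[
\|u-u_h\|_\infty=O(h^{s})\qquad\text{for every }s<\frac{4k}{4k+1}.
\]
Every rule admitted in \cite{XY} qualifies with $k=1$, giving the threshold
$4/5$. The unequal pair masses allowed there also admit Gauss--Hermite rules;
four points per noise coordinate give $12/13$. The coefficients may vary, the
control set is any compact metric space, and the mesh is unstructured. No
continuity of $D^2u$ is used, so the truncation error of $u$ itself need not
tend to zero. To our knowledge, no time order above $1/2$ has been published
for this class of problems.

The proof has three parts. First, a mollification along the boundary and two
concave barriers bound the error at distance $y$ from $\partial O$ by
$C(\sqrt{\err}\,y+\eps^2)$, where $\err$ is the unknown global error. Second,
we construct a regularization that turns subsolutions of the equation into
approximate subsolutions of the time-discrete equation, and conversely. It
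adds squares of small averages to the usual mollification, in the spirit of
Bernstein's method. The positive terms produced by these squares and the
nonnegative defect of the subsolution absorb the truncation error. Third, a
semiconcave envelope of $u_h$ removes the mesh at cost $h^2/\dt$. This envelope
is related to those of Lasry and Lions \cite{LL} and Alvarez, Lasry, and Lions
\cite{ALL}. It lets us exchange the roles of equation and scheme, as in
\cite{DK07}, without any derivative estimate for $u_h$.

Theorem~\ref{thm:reg} gives conditions on the data that imply
$u\in W^{1,2}_\infty$. Its proof follows Krylov's device of adding four
variables to remove the boundary; see \cite{K90,K95}, and \cite{Zhou} for
related interior estimates. We claim no novelty for that method. Our hypotheses
are stronger than those of \cite{XY}, and we do not prove exact first order for
any fixed cubature.

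Sections~\ref{sec:prelim}--\ref{sec:cons} describe the problem, the scheme, and
the basic row estimates. Section~\ref{sec:quant} proves the error bound.
Section~\ref{sec:smooth} treats smooth data and lower bounds. The appendices
contain a kernel expansion and the regularity proof.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem setting and assumptions}

Let $O=\{\zeta>0\}\subset\R^N$ be a bounded domain, where
$\zeta\in C^\infty(\R^N)$, $\{\zeta=0\}=\partial O$, and $D\zeta\ne0$ on
$\partial O$. Put $Q=[0,T]\times\overline O$. For
$\sigma^a\in\R^{N\times p}$, $\mu^a\in\R^N$ and $r^a,f^a\in\R$, set
\[
A^a=\sigma^a(\sigma^a)^\top,\qquad
L^a=\partial_t+\tfrac12\tr(A^aD^2)+\mu^a\cdot D,\qquad
F^a[\varphi]=L^a\varphi-r^a\varphi+f^a .
\]
The vector $\vartheta^a=(\sigma^a)^\top D\zeta\in\R^p$ measures the noise normal
to the boundary. We often omit the superscript $a$. The problem is
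\begin{equation}\label{eq:hjb}
\inf_{a\in A}F^a[u]=0\ \text{ in }[0,T)\times O,\qquad
u=u_\partial\ \text{ on }[0,T)\times\partial O,\qquad u(T,\cdot)=\Psi .
\end{equation}
Solutions are viscosity solutions that are continuous on $Q$ and take the data
pointwise. Subsolutions correspond to $\inf_aF^a\ge0$.

\begin{assumption}\label{ass:A}\leavevmode
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item $A$ is a compact metric space. The functions $\sigma,\mu,r,f$ are
continuous on $\R^{1+N}\times A$ and smooth in $(t,x)$. They and each of their
derivatives are bounded uniformly in $a$, and $r\ge0$.
\item $L^a\zeta<0$ on $[0,T]\times\partial O$ for every $a\in A$.
\item There is $c_0>0$ with $\max_a|\sigma^a(t,x)^\top\xi|\ge c_0|\xi|$ for all
$(t,x)\in Q$ and $\xi\in\R^N$.
\end{enumerate}
\end{assumption}

By compactness we can fix $\beta,y_0>0$ such that
\begin{equation}\label{eq:collar}
L^a\zeta\le-\beta,\qquad|D\zeta|\ge\beta\qquad\text{where }0\le\zeta\le2y_0 .
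\end{equation}
Let $\pi$ be the nearest-point projection onto $\partial O$. We take $y_0$ so
small that $x\mapsto(\pi(x),\zeta(x))$ is a diffeomorphism on a neighborhood of
this collar.

We write $u\in W^{1,2}_\infty$ if $u$, $\partial_tu$, $Du$ and $D^2u$ are
bounded on $(0,T)\times O$. Such a solution satisfies the equation almost
everywhere. Since $\partial O$ is smooth, it also satisfies
\begin{equation}\label{eq:taylor}
|u(s,y)-u(t,x)-Du(t,x)\cdot(y-x)|\le C(|y-x|^2+|s-t|)\qquad\text{on }Q\times Q.
\end{equation}

\subsection{Spatial discretization and interpolation}

Let $\{x_\ell\}\subset\overline O$ be a finite set of nodes. We assume that each
$x\in\overline O$ has interpolation weights $\lambda_\ell(x)\ge0$ with
\begin{equation}\label{eq:mesh}
\sum_\ell\lambda_\ell(x)=1,\qquad
\Bigl|\sum_\ell\lambda_\ell(x)x_\ell-x\Bigr|\le C_Ih^2,\qquad
|x_\ell-x|\le C_Ih\ \text{ if }\lambda_\ell(x)>0 .
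\end{equation}
The piecewise linear interpolation of \cite[Section~2.4]{XY} has these
properties. Let $T/\dt$ be an integer, $t_n=n\dt$, and $q=h^2/\dt$. We always
assume $h^2\le\dt\le1$.

\section{The stopped cubature scheme}\label{sec:scheme}

\begin{definition}
Let $k\ge1$. A symmetric positive cubature of degree $2k+1$ is a random vector
$Z\in\R^p$ that takes finitely many values $\pm\eta_j\neq0$ with masses
$\rho_j/2>0$ and has the moments of $N(0,I_p)$ up to degree $2k+1$.
\end{definition}

By symmetry, every degree-two rule of \cite{XY} has degree three. For odd $k$,
the tensor Gauss--Hermite rule with $k+1$ points per coordinate has degree
$2k+1$.

We recall the scheme of \cite{XY} in probabilistic notation. A \emph{row} is a
triple $(t_n,x_i,a)$ with $t_n<T$ and $x_i\in O$; the coefficients are frozen
there. The branch $(j,\pm)$ is the path $x_i+s\mu\pm\sqrt s\,\sigma\eta_j$,
$0\le s\le\dt$. It is \emph{stopped} if it meets $\partial O$, and then
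$d_j^\pm$ is the first contact time. Otherwise $d_j^\pm=\dt$. With
$s_j^\pm=(d_j^\pm)^{1/2}$, put
\[
\tau=\Bigl(\sum_j\frac{\rho_j}{s_j^+s_j^-}\Bigr)^{-1}\le\dt,\qquad
\omega_j^\pm=\frac{\tau\rho_j}{s_j^\pm(s_j^++s_j^-)} .
\]
The weights $\omega_j^\pm$ sum to one. Draw a branch with these probabilities.
Let $d$ be its duration, $\eta=\pm\eta_j$ its direction, and
$y=d\mu+\sqrt d\,\sigma\eta$ its displacement. The formulas for the weights give
\begin{equation}\label{eq:moments}
\E d=\tau,\qquad\E[\sqrt d\,\eta]=0,\qquad\E[d\,\eta\eta^\top]=\tau I_p,\qquad
\mathbb P(\text{not stopped})\le\frac{2\tau}{\dt};
\end{equation}
see \cite[Sections~3--4]{XY}. If the branch is stopped, let $X=x_i+y$. Otherwise
let $X=x_\ell$ with probability $\lambda_\ell(x_i+y)$. We say that the row
\emph{reaches} the possible values of $(t_n+d,X)$. Define
\[
S^a[\varphi](t_n,x_i)=\E\Bigl[\frac{\varphi(t_n+d,X)}{1+rd}+fd\Bigr].
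\]
The numerical solution $u_h$ equals the data on the lateral boundary and at
time $T$. At all other nodes,
\begin{equation}\label{eq:scheme}
u_h(t_n,x_i)=\inf_{a\in A}S^a[u_h](t_n,x_i).
\end{equation}

\section{Comparison and consistency}\label{sec:cons}

In Sections~\ref{sec:cons} and~\ref{sec:quant}, Assumption~\ref{ass:A} holds and
$u\in W^{1,2}_\infty$ solves \eqref{eq:hjb}. Constants may depend on the data,
the norm of $u$, $C_I$ and the cubature, but not on the mesh or the row. A mesh
is \emph{fine} if $\dt+q$ is sufficiently small. Set
$\cR^a[\varphi]=(S^a[\varphi]-\varphi)/\tau$, and let $\cR^a_{\rm hom}$ be the
same expression with $f=0$.

\begin{lemma}[Localized comparison]\label{lem:comp}
Let $\cD$ be a set of interior nodes with $t_n<T$, and let $\cD'$ be the set of
points outside $\cD$ reached by rows at $\cD$. Let $c\ge0$.
If $\cR^a[\varphi]\ge-c$ on $\cD$ for every $a$, then
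\[
\varphi-u_h\le c(T-t_n)+\sup_{\cD'}(\varphi-u_h)^+\qquad\text{on }\cD.
\]
If at each node of $\cD$ some control satisfies $\cR^a[\varphi]\le c$, the same
bound holds with $\varphi$ and $u_h$ exchanged.
\end{lemma}

\begin{proof}
In the first case, $\varphi-u_h\le\sup_a(S^a[\varphi]-S^a[u_h])+c\dt$ on $\cD$.
In the second, $u_h-\varphi\le S^a[u_h]-S^a[\varphi]+c\dt$ for the given
control. Each row has nonnegative coefficients of sum at most one, so backward
induction proves both claims.
\end{proof}

By \eqref{eq:mesh} and \eqref{eq:moments}, the increment $Y=X-x_i$ satisfies
\begin{equation}\label{eq:Y}
\E Y=\tau(\mu+O(q)),\qquad
\E YY^\top=\tau\bigl(A^a+O(\sqrt{\dt}+q)\bigr),\qquad
\E|Y|^3\le C\tau\sqrt{\dt}.
\end{equation}
Hence $|\cR^a[\varphi]|\le C$ for every bounded $\varphi$ with bounded gradient
that satisfies \eqref{eq:taylor}. Taking $\varphi=u$ in Lemma~\ref{lem:comp}
gives
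\begin{equation}\label{eq:crude}
|u_h-u|\le C(T-t_n)\qquad\text{at all nodes}.
\end{equation}

We use parallel notation for the continuous and the time-discrete operators.
With $z=(t,x)$ and $z^+=(t+\dt,\,x+\dt\,\mu^a(z)+\sqrt{\dt}\,\sigma^a(z)Z)$, put
\[
\cL_0=L^a,\qquad\nabla_0\varphi=\sigma^\top D\varphi,\qquad
\cL_1\varphi(z)=\frac{\E\varphi(z^+)-\varphi(z)}{\dt},\qquad
\nabla_1\varphi(z)=\frac{\E[Z\varphi(z^+)]}{\sqrt{\dt}},
\]
and $F_j^a[\varphi]=\cL_j\varphi-r\varphi+f$. Then
\begin{equation}\label{eq:square}
\cL_j(\varphi^2)\ge2\varphi\,\cL_j\varphi+|\nabla_j\varphi|^2,\qquad j=0,1.
\end{equation}
For $j=1$ this is Bessel's inequality for $\varphi(z^+)-\varphi(z)$ and the
orthonormal components of $Z$. In a row without stopped branches,
\begin{equation}\label{eq:unstopped}
\cR^a[\varphi]=(1+r\dt)^{-1}F_1^a[\varphi]+O(\dt+q)
\end{equation}
whenever $D\varphi$ and $D^2\varphi$ are bounded near the stencil.

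\begin{lemma}[Concave barriers]\label{lem:concave}
Consider a row with $\zeta(x_i)\le y_0$ on a fine mesh. Let $\psi\ge0$ be
concave, nondecreasing and $C^2$ on an interval $[0,y_*]$ containing
$\zeta(x_i)$ and all values of $\zeta(X)$. Then
\[
\cR^a_{\rm hom}[\psi(\zeta)]\le-\frac\beta2\psi'(\zeta(x_i))
-\frac12\Bigl(\frac{|\vartheta|^2}2-C\dt\Bigr)^{+}\min|\psi''|,
\]
where the minimum is over the points of $[0,y_*]$ not exceeding
$\zeta(x_i)+C(\sqrt{\dt}\,|\vartheta|+\dt)$.
\end{lemma}

\begin{proof}
Let $\Xi=\E[\zeta(X)\mid\text{branch}]-\zeta(x_i)$. On interpolated branches
$h^2\le\dt=d$, so $\Xi=\sqrt d\,\vartheta\cdot\eta+O(d)$ on every branch. By
\eqref{eq:collar}, \eqref{eq:moments} and \eqref{eq:Y},
\[
\E\Xi\le-\tfrac12\beta\tau,\qquad
\E\Xi^2\ge\tau\bigl(\tfrac12|\vartheta|^2-C\dt\bigr),\qquad
|\Xi|\le C(\sqrt{\dt}\,|\vartheta|+\dt).
\]
The discount factor is at most one, and Jensen's inequality gives
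$\E\psi(\zeta(X))\le\E\psi(\zeta(x_i)+\Xi)$. A second-order Taylor expansion of
$\psi$ finishes the proof.
\end{proof}

\section{Quantitative error bounds}\label{sec:quant}

Fix an integer $m>2k$, on which constants may now depend, and set
\[
\eps=\dt^{k/(2k+1)},\qquad\delta=\frac{\dt}{\eps^2},\qquad\Lambda=\eps^{-1/m}.
\]
Then
\begin{equation}\label{eq:scales}
\delta^k=\eps,\qquad\Lambda\to\infty,\qquad
\Lambda^2\delta\log(1/\dt)\to0\qquad\text{as }\dt\to0.
\end{equation}
Let $\err$ be the maximum of $|u-u_h|$ over all nodes. Our aim is
$\err\le C(\Lambda^2\eps^2+q)$. By \eqref{eq:crude}, $\err$ is bounded, so only
fine meshes need be considered. Multiplying $f$, $u_\partial$ and $\Psi$ by a
positive constant multiplies $u$ and $u_h$ by that constant. We may therefore
assume throughout that
\begin{equation}\label{eq:standing}
\eps^2+q\le\err\le\tfrac12 .
\end{equation}
For $e=(e_0,e')\in\R\times\R^N$, write $\eps\circ e=(\eps^2e_0,\eps e')$. Our
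mollifier is the unit-mass function
\[
\varrho(e)=c\exp\bigl(-1/(1-(2e_0-1)^2-|e'|^2)\bigr),
\]
extended by zero outside the ellipsoid $(2e_0-1)^2+|e'|^2<1$.

\subsection{The error near the boundary}

A control with tangent noise can remain near $\partial O$ for many steps. The
bound $|\cR^a[u]|\le C$ is too weak for such rows. We improve it by smoothing
$u$ along the level sets of $\zeta$. Call a row \emph{critical} if
$\zeta(x_i)\le\Lambda(\sqrt{\dt}\,|\vartheta|+\dt)$.

\begin{lemma}[Tangential mollification]\label{lem:tang}
There is a function $\tilde u$ on $[0,T-\eps^2]\times\{0\le\zeta\le2y_0\}$ with
$|\tilde u-u|\le C\eps^2$ and the following property. In every row with
$t_n\le T-2\eps^2$ and $\zeta(x_i)\le y_0$ we have $\cR^a[\tilde u]\ge-C$. If
the row is not critical, then
\[
\cR^a[\tilde u]\ge-C(|\vartheta|^2+\eps+q).
\]
\end{lemma}

\begin{proof}
Let $\Phi$ be the inverse of $x\mapsto(\pi(x),\zeta(x))$, and define
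\[
U(t,x,y)=\int u\bigl(t+\eps^2e_0,\Phi(\pi(x+\eps e'),y)\bigr)\varrho(e)\,de,
\qquad\tilde u(t,x)=U(t,x,\zeta(x)).
\]
Thus $U$ is the mollification in $(t,x)$ of a function with bounded time
derivative and bounded second derivatives in $(x,y)$. Since $\varrho$ is even in
$e'$, we have $|\tilde u-u|\le C\eps^2$. Moreover,
\begin{equation}\label{eq:U}
|U_y|+|U_{yy}|\le C,\qquad|D_x^jU|+|D_x^{j-1}U_y|\le C_j\eps^{2-j}\quad(j\ge2).
\end{equation}
The maps $x\mapsto\Phi(\pi(x+\eps e'),\zeta(x))$ preserve $\zeta$ and differ from
the identity by $O(\eps)$ in $C^2$. By the chain rule, $\tilde u$ is bounded in
$W^{1,2}_\infty$, which gives $\cR^a[\tilde u]\ge-C$, and
\begin{equation}\label{eq:tsub}
F^a[\tilde u]\ge-C\eps\qquad\text{almost everywhere}.
\end{equation}

Now fix a noncritical row at $(t,x)$, and put $\bar y=\zeta(x)$. No branch is
stopped, because $\Lambda$ is large. Let $W$ be a Brownian motion in $\R^p$,
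let $X_s=x+s\mu+\sigma W_s$, and let $\varpi$ be the minimum of $\dt$ and the
first time that $|W|=\Lambda^{1/3}\sqrt{\dt}$. Then $\mathbb P(\varpi<\dt)$ is
smaller than any power of $\dt$. For $s\le\varpi$ we have $|X_s-x|\le C\eps$ and
\[
\zeta(X_s)\ge\bar y-\Lambda^{1/3}\sqrt{\dt}\,|\vartheta|-C\Lambda^{2/3}\dt>0 .
\]
In this region, freezing the coefficients changes \eqref{eq:tsub} by $O(\eps)$.
Apply It\^o's formula to mollifications of $\tilde u$ and pass to the limit.
This gives
\begin{equation}\label{eq:ito}
\E\tilde u(t+\varpi,X_\varpi)-\tilde u(t,x)\ge\dt\,\bigl(r\tilde u(t,x)-f-C\eps\bigr).
\end{equation}

It remains to replace the Gaussian step by the cubature. For
$|w|\le\Lambda^{1/3}$, put $x_w=x+\dt\,\mu+\sqrt{\dt}\,\sigma w$ and
\[
g(w)=U(t+\dt,x_w,\bar y)+(\zeta(x_w)-\bar y)\,U_y(t+\dt,x_w,\bar y).
\]
The bound on $U_{yy}$ gives
$|\tilde u(t+\dt,x_w)-g(w)|\le C\dt(|\vartheta|^2+\dt)(1+|w|^4)$. By
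\eqref{eq:U} and $|\zeta(x_w)-\bar y|\le C\eps$, the derivatives of $g$ of order
$2k+2$ are bounded by $C\dt^{k+1}\eps^{-2k}=C\dt\,\eps$. Let $P$ be the Taylor
polynomial of $g$ at $0$ of degree $2k+1$. It has bounded coefficients, and
$\E P(Z)=\E P(W_{\dt}/\sqrt{\dt})$. Hence
\[
\E\tilde u(t+\dt,x_Z)=\E\tilde u(t+\varpi,X_\varpi)
+O\bigl(\dt(|\vartheta|^2+\eps)\bigr).
\]
Together with \eqref{eq:ito} and \eqref{eq:unstopped}, this proves the claim.
\end{proof}

\begin{proposition}[Boundary estimate]\label{prop:bdry}
Under \eqref{eq:standing}, on fine meshes,
\[
|u-u_h|\le C\bigl(\sqrt{\err}\,\zeta+\eps^2\bigr)\qquad\text{at all nodes}.
\]
\end{proposition}

\begin{proof}
Let $B$ be a large constant, $b=\sqrt{\err/B}$, and $\psi(y)=By(4b-y)$ on
$[0,2b]$. We require $2b\le y_0$. Where $\zeta\ge b$ the claim holds because
$\err=\sqrt{B\err}\,b$. Let $\cD$ be the set of interior nodes with $t_n<T$ and
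$\zeta<b$. Since $b\gg\sqrt{\dt}$, rows at $\cD$ reach only points with
$\zeta\le2b$. We have $\psi\ge3\err$ on $[b,2b]$ and
$\psi(y)\le4\sqrt{B\err}\,y$. Lemma~\ref{lem:concave} gives
\begin{equation}\label{eq:psi}
\cR^a_{\rm hom}[\psi(\zeta)]\le-\tfrac12\beta\sqrt{B\err}-\tfrac12B|\vartheta^a|^2
\qquad\text{on }\cD.
\end{equation}

\smallskip\noindent\emph{Upper bound for $u_h$.}
By (A3) and \eqref{eq:collar}, each node of $\cD$ has a control with
$|\vartheta^a|\ge c_0\beta$. For that control $\cR^a[u+\psi(\zeta)]\le0$ if $B$
is large. On $\cD'$ we have $u_h\le u+\psi(\zeta)$. Lemma~\ref{lem:comp} extends
this inequality to $\cD$.

\smallskip\noindent\emph{Lower bound for $u_h$.}
Let $\psi_1(y)=\log(1+y/\dt)$. By Lemma~\ref{lem:concave},
$\cR^a_{\rm hom}[\psi_1(\zeta)]\le0$ on $\cD$. In critical rows,
\begin{equation}\label{eq:log}
\cR^a_{\rm hom}[\psi_1(\zeta)]\le-\frac{c}{\Lambda^2\dt}.
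\end{equation}
Indeed, let $C_*$ be the constant of that lemma. If $|\vartheta|^2\le4C_*\dt$,
then $\zeta(x_i)+\dt\le C\Lambda\dt$, and the term with $\psi_1'$ suffices.
Otherwise $\min|\psi_1''|\ge c/(\Lambda^2\dt|\vartheta|^2)$, and the other term
suffices.

Put $\varphi=\tilde u-\psi(\zeta)-B\Lambda^2\dt\,\psi_1(\zeta)$. For large $B$ we
have $\cR^a[\varphi]\ge0$ for all $a$ on $\cD\cap\{t_n\le T-2\eps^2\}$. In
critical rows this follows from Lemma~\ref{lem:tang} and \eqref{eq:log}. In the
other rows it follows from Lemma~\ref{lem:tang}, \eqref{eq:psi}, and
$\eps+q\le2\sqrt{\err}$. A point reached outside this set lies on $\partial O$,
or has $\zeta\ge b$, or has $t>T-2\eps^2$. In each case $\varphi-u_h\le C\eps^2$,
the last by \eqref{eq:crude}. Lemma~\ref{lem:comp} and \eqref{eq:scales} now give
$u-u_h\le\psi(\zeta)+C\eps^2$ on this set. The remaining nodes are covered by
\eqref{eq:crude}.
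\end{proof}

\subsection{Transfer of subsolutions in the interior}

Let $\cK$ be the linear span of the products of polynomials with derivatives of
$\varrho$. Set
\[
\cK_1=\Bigl\{\kappa\in\cK:\int e'\kappa\,de=0\Bigr\},\qquad
\cK_0=\Bigl\{\kappa\in\cK_1:\int\kappa\,de=0\Bigr\},\qquad
w_\kappa(z)=\int\kappa(e)\,w(z+\eps\circ e)\,de .
\]
Every $\kappa\in\cK$ satisfies $|\kappa|\le C_s\varrho^{1-s}$ for all
$s\in(0,1)$. Where $C_s\varrho^{-s}>\Lambda$, this is at most
$C\Lambda^{-(1-s)/s}$. Taking $s$ small gives
\begin{equation}\label{eq:dom}
|\kappa|\le\Lambda\varrho+C_\kappa\eps^3 .
\end{equation}

For $z=(t,x)$, let $Q_z=[t,t+2\eps^2]\times\overline B_{2\eps}(x)$. A continuous
function $w$ on $Q_z$ is \emph{$H$-flat at $z$} if there is an affine function
$\ell$ of the space variable with
\[
|\ell(x)|+|D\ell|\le H,\qquad|w-\ell|\le H\eps^2\quad\text{on }Q_z .
\]
Kernels in $\cK_0$ annihilate $\ell$. For such kernels, flatness gives
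\begin{equation}\label{eq:small}
|w_\kappa(z)|\le C\eps^2,\qquad|\nabla_0w_\kappa(z)|+|\nabla_1w_\kappa(z)|\le C\eps .
\end{equation}
In the next two statements $\{i,j\}=\{0,1\}$ and $w$ is $H$-flat at $z$. If
$i=0$, we also assume that the $W^{1,2}_\infty(Q_z)$ norm of $w$ is at most $H$.
Constants and the required fineness of the mesh may depend on $H$.

\begin{lemma}[Kernel expansion]\label{lem:kernel}
For each $\kappa\in\cK_1$ there are finite sets $\cN(\kappa)\subset\cK_0$ and
$\cN'(\kappa)\subset\cK$, depending only on $\kappa$ and $k$, with the following
property. For every $z$ and $a$ there is $\tilde\kappa\in\cK$ with
$\int\tilde\kappa=\int\kappa$,
$|\tilde\kappa-\kappa|\le C\delta\sum_{\kappa'\in\cN'(\kappa)}|\kappa'|$, and
\[
\Bigl|(\cL_j-r)w_\kappa+f\int\kappa-(F_i^a[w])_{\tilde\kappa}\Bigr|
\le C\sum_{\kappa'\in\cN(\kappa)}|\nabla_jw_{\kappa'}|+C\eps^2\qquad\text{at }z.
\]
\end{lemma}

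The proof is in Appendix~\ref{app:kernel}. The sum on the right is only
$O(\eps)$, but its terms are of the kind that \eqref{eq:square} produces. Put
$\cN_0=\{\varrho\}$, $\cN_{l+1}=\bigcup_{\kappa\in\cN_l}\cN(\kappa)$, and
\begin{equation}\label{eq:M}
\cM w=w_\varrho+\eps^{-2}\sum_{l=1}^m\Lambda^{-2l}\sum_{\kappa\in\cN_l}w_\kappa^2 .
\end{equation}
This regularization does not depend on the control.

\begin{proposition}[Transfer of subsolutions]\label{prop:transfer}
We have $|\cM w-w|(z)\le C\eps^2$. If $F_i^a[w]\ge-c$ almost everywhere on
$z+\eps\circ\operatorname{supp}\varrho$, where $0\le c\le H$, then on fine meshes
\[
F_j^a[\cM w](z)\ge-c-C\Lambda^2\eps^2 .
\]
\end{proposition}

\begin{proof}
The first claim follows from flatness and \eqref{eq:small}. Put
$g_l=\sum_{\kappa\in\cN_l}|\nabla_jw_\kappa(z)|^2$. By \eqref{eq:square} and
$r\ge0$,
\[
(\cL_j-r)w_\kappa^2\ge2w_\kappa(\cL_j-r)w_\kappa+|\nabla_jw_\kappa|^2 .
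\]
Apply Lemma~\ref{lem:kernel} to each kernel in \eqref{eq:M}, and use
$\eps^{-2}|w_\kappa|\le C$ for $l\ge1$. We obtain
\begin{equation}\label{eq:FM}
F_j^a[\cM w](z)\ge(F_i^a[w])_{\kappa^*}(z)
+\eps^{-2}\sum_{l=1}^m\Lambda^{-2l}g_l
-C\sum_{l=0}^m\Lambda^{-2l}g_{l+1}^{1/2}-C\eps^2,
\end{equation}
where
\[
\kappa^*=\tilde\varrho
+2\eps^{-2}\sum_{l=1}^m\Lambda^{-2l}\sum_{\kappa\in\cN_l}w_\kappa(z)\,\tilde\kappa .
\]
This kernel has integral one. By \eqref{eq:dom} and \eqref{eq:scales},
\[
\kappa^*\ge\varrho-C(\delta+\Lambda^{-2})(\Lambda\varrho+\eps^3)\ge-C\eps^3 .
\]
On its support, $0\le F_i^a[w]+c\le C/\delta\le C/\eps$. The first term on the
right of \eqref{eq:FM} is therefore at least $-c-C\eps^2$. For $l<m$, Young's
inequality gives
\[
C\Lambda^{-2l}g_{l+1}^{1/2}\le\eps^{-2}\Lambda^{-2l-2}g_{l+1}+C^2\Lambda^{2-2l}\eps^2 .
\]
For $l=m$, we have $\Lambda^{-2m}=\eps^2$, and $g_{m+1}\le C$ by
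\eqref{eq:small}. Substitution in \eqref{eq:FM} proves the result.
\end{proof}

\subsection{A semiconcave envelope of the numerical solution}

To apply Proposition~\ref{prop:transfer} with $i=1$, we replace $u_h$ by a flat
function of continuous variables. Let $\nu$ range over the probability measures
on the space--time nodes $(s,y)$. Write $\ip\nu g=\int g\,d\nu$ and
$\bar x=\ip\nu y$. Define
\begin{align*}
\Pi(t,x,\nu)&=\ip\nu{|y-\bar x|^2}+\frac{|x-\bar x|^2+\ip\nu{|s-t|^2}}{\err},\\
V(t,x)&=\max_\nu\bigl\{\ip\nu{u_h}-K(t)\Pi(t,x,\nu)\bigr\},\qquad
K(t)=Ke^{\gamma(T-t)} .
\end{align*}
Put $R=\sqrt{\err/K}$. Constants that depend on $K$ are written $C_K$; all others
are independent of $K$.

\begin{lemma}[Envelope]\label{lem:env}
There are constants $\gamma$ and $C_1$ such that the following statements hold
for each sufficiently large $K$, on meshes that are fine depending on $K$.
\begin{enumerate}[label=\textup{(\roman*)}]
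\item $V\ge u_h$ at the nodes, and
$V-u\le C\min\{\sqrt{\err}\,\zeta+\eps^2,\;T-t\}+C\err/K$ on $Q$.
\item On
$\Sigma=\{(t,x)\in Q:\ T-t\ge C_1R\sqrt{\err},\ \dist(x,\partial O)\ge C_1R\}$,
\[
F_1^a[V]\ge-C\err/\sqrt K-C_K(\dt+q)\qquad\text{for every }a.
\]
\item $V$ is $C_K$-flat at every $z$ with $Q_z\subset\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $(t,x)\in Q$ and a maximizer $\nu$, and write $\Pi=\Pi(t,x,\nu)$. Note that
$h\le\sqrt{\dt}\ll R$ and $\dt\ll R\sqrt{\err}$. For any $g$ with bounded
gradient that satisfies \eqref{eq:taylor},
\begin{equation}\label{eq:avg}
|\ip\nu g-g(t,x)|\le C(\sqrt{\err\Pi}+\Pi).
\end{equation}

\smallskip\noindent\emph{Size of the penalty.}
Point masses show that $V\ge u_h$ at the nodes. The interpolation weights of $x$
on the nearest time level show that $V\ge u-2\err$. On the other hand,
\eqref{eq:avg} gives
\[
V(t,x)-u(t,x)\le\ip\nu{u_h-u}+C(\sqrt{\err\Pi}+\Pi)-K\Pi .
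\]
Hence, for large $K$,
\begin{equation}\label{eq:Pi}
\Pi\le C\err/K\le\err .
\end{equation}
To prove (i), bound $u_h-u$ in the preceding display by
Proposition~\ref{prop:bdry} or by \eqref{eq:crude}. Then apply \eqref{eq:avg} to
$\zeta$ or to $T-s$, and maximize over $\Pi\ge0$.

\smallskip\noindent\emph{Support of the maximizer.}
Put $N_*(s,y)=|y-x|^2+|s-t|^2/\err$, so that
$\Pi=\ip\nu{N_*}+(\err^{-1}-1)|\bar x-x|^2$. By first-order optimality, $\nu$ is
supported on the nodes that maximize
\[
J(s,y)=u_h(s,y)-u(t,x)-\mathsf p\cdot(y-x)-K(t)N_*(s,y),\qquad
\mathsf p=2K(t)(\err^{-1}-1)(\bar x-x).
\]
With $\mathsf g=Du(t,x)-\mathsf p$, \eqref{eq:taylor} gives
\[
\mathsf g\cdot(y-x)-CKN_*-C\err\le J\le\mathsf g\cdot(y-x)-\tfrac12KN_*+C\err .
\]
By \eqref{eq:Pi}, $|\mathsf g||\bar x-x|\le C\err$, so
$\max J=\ip\nu J\le C\err$. Suppose $\dist(x,\partial O)\ge R$. At a node
nearest to $(t,x+R\mathsf g/|\mathsf g|)$, or to $(t,x)$ if $\mathsf g=0$, we
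have $J\ge\frac12R|\mathsf g|-C\err$. Therefore $|\mathsf g|\le C\err/R$ and
$\max J\ge-C\err$. The upper bound for $J$ now gives $N_*\le CR^2$ on the support
of $\nu$. Consequently, if $C_1$ is large and $(t,x)\in\Sigma$, all nodes in the
support are interior, have $s<T$, and have no stopped branches.

\smallskip\noindent\emph{The discrete inequality.}
Fix $a$ and $(t,x)\in\Sigma$. Move $(t,x)$ and all points in the support of $\nu$
by the step $z\mapsto z^+$, using the same value of $Z$. Then distribute the
moved mass to the nodes with the interpolation weights. Call the resulting
measure $\nu^+$, its mean $\bar x^+$, and its penalty at $(t,x)^+=(t+\dt,x^+)$
$\Pi^+$. Lipschitz continuity of the coefficients, $\E Z=0$ and
\eqref{eq:mesh} give
\[
\E\ip{\nu^+}{|y-\bar x^+|^2}\le\ip\nu{|y-\bar x|^2}+C\dt\,\Pi+Ch^2 .
\]
Also,
\[
x^+-\bar x^+=x-\bar x+\dt\bigl(\mu(t,x)-\ip\nu\mu\bigr)
+\sqrt{\dt}\bigl(\sigma(t,x)-\ip\nu\sigma\bigr)Z+O(h^2).
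\]
Both parentheses are $O(\sqrt{\err\Pi})$, by \eqref{eq:avg} and $\Pi\le\err$.
Thus $\E|x^+-\bar x^+|^2\le|x-\bar x|^2+C\err(\dt\,\Pi+h^2)$. The time
differences do not change. Altogether
\[
\E\Pi^+\le(1+\gamma\dt)\Pi+Ch^2 ,
\]
where $\gamma$ depends only on the coefficients. This fixes $\gamma$, and gives
$K(t+\dt)\E\Pi^+\le K(t)\Pi+C_Kh^2$.

Since $u_h\le S^a[u_h]$,
\[
\E\ip{\nu^+}{u_h}\ge\ip\nu{u_h}+\dt\,\ip\nu{ru_h-f}-C\dt^2 .
\]
Using $\nu^+$ as a competitor at $(t,x)^+$, we get
$\cL_1V(t,x)\ge\ip\nu{ru_h-f}-C_K(\dt+q)$. Write $u_h=u+O(\err)$, and apply
\eqref{eq:avg} to $f$ and to $(r-r(t,x))u$. Since
$\ip\nu{|r-r(t,x)|}\le C\sqrt\Pi$, this gives
\[
\ip\nu{ru_h-f}\ge r(t,x)\ip\nu{u_h}-f(t,x)-C\sqrt{\err\Pi}.
\]
Now (ii) follows from $\ip\nu{u_h}\ge V(t,x)$, $r\ge0$ and \eqref{eq:Pi}.

\smallskip\noindent\emph{Flatness.}
The function $V$ is a maximum of smooth functions over a compact set. By
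\eqref{eq:Pi}, the maximizing ones have gradients bounded by $C_K$. Hence $V$ is
$C_K$-Lipschitz in $(t,x)$ on convex subsets of $Q$.

Let $\nu_\pm$ be maximizers at $(t,x_\pm)$, with penalties $\Pi_\pm$. Put
$v=x_+-x_-$ and $\bar v=\bar x_+-\bar x_-$. The measure
$\frac12(\nu_++\nu_-)$ has, at the midpoint, the penalty
\[
\frac{\Pi_++\Pi_-}2+\frac{|\bar v|^2}4-\frac{|v-\bar v|^2}{4\err}
\le\frac{\Pi_++\Pi_-}2+\frac{|v|^2}2 ,
\]
because $\err\le\frac12$. Thus $V(t,\cdot)-2K(t)|\cdot|^2$ is concave on $\R^N$.

For $(t,x)\in\Sigma$, put $\Delta_yV=V(t,x+y)+V(t,x-y)-2V(t,x)$. By (ii) and the
Lipschitz bound, $\sum_j\rho_j\Delta_{\sqrt{\dt}\sigma^a\eta_j}V\ge-C_K\dt$. Each
of these second differences is at most $C_K\dt$, so each is at least
$-C_K\dt$. For a unit vector $\xi$,
\[
\max_{a,j}|\xi\cdot\sigma^a\eta_j|\ge\max_a|(\sigma^a)^\top\xi|\ge c_0 .
\]
The convex hull of the vectors $\pm\sqrt{\dt}\,\sigma^a\eta_j$ therefore contains
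the ball of radius $c_0\sqrt{\dt}$. Since $\Delta_yV-4K(t)|y|^2$ is concave in
$y$, we get $\Delta_yV\ge-C_K\dt$ on that ball.

Finally let $Q_z\subset\Sigma$, $|y|\le2\eps$, and
$n=\lceil2\eps/(c_0\sqrt{\dt})\rceil$. The difference $\Delta_yV$ is a sum of
$n^2$ second differences with step $y/n$, centered on the segment $[x-y,x+y]$.
Hence $\Delta_yV\ge-C_K\eps^2$. A supergradient $\mathsf p_0$ of $V(t,\cdot)$ at
$x$ satisfies $V(t,x\pm y)\le V(t,x)\pm\mathsf p_0\cdot y+C_K\eps^2$. These
inequalities and the Lipschitz bound in time prove (iii).
\end{proof}

\subsection{The global estimate}

\begin{theorem}[Error bound]\label{thm:main}
Let Assumption~\ref{ass:A} and \eqref{eq:mesh} hold, and let
$u\in W^{1,2}_\infty$ solve \eqref{eq:hjb}. Let $u_h$ solve \eqref{eq:scheme} for
a fixed symmetric positive cubature of degree $2k+1$. For every
$0<\alpha<2k/(2k+1)$ there is a constant $C$ such that, whenever
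$h^2\le\dt\le1$,
\begin{equation}\label{eq:main}
\max_{n,i}|u(t_n,x_i)-u_h(t_n,x_i)|\le C\Bigl(\dt^\alpha+\frac{h^2}{\dt}\Bigr).
\end{equation}
In particular, for every $0<s<4k/(4k+1)$, the choice $\dt\asymp h^{2-s}$ gives an
error $O(h^s)$.
\end{theorem}

\begin{proof}
Choose $m>2k$ so large that $\Lambda^2\eps^2=\eps^{2-2/m}\le\dt^\alpha$. As
explained above, we may assume \eqref{eq:standing} and a fine mesh.

\smallskip\noindent\emph{The bound for $u-u_h$.}
Let $\cD$ be the set of nodes with $t_n\le T-2\eps^2$ and
$\dist(x_i,\partial O)\ge2\eps$. At these nodes $u$ is $C$-flat, by
\eqref{eq:taylor}, and no branch is stopped. For $\kappa\in\cK_0$ and $n\le2$ we
have $|D^nu_\kappa|\le C\eps^{2-n}$. Hence, where $t\le T-\eps^2$ and
$\dist(x,\partial O)>\eps$, the function $\cM u$ has bounded first and second
space derivatives, and $|\cM u-u|\le C\eps^2$.
Proposition~\ref{prop:transfer} with $i=0$ and $c=0$, together with
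\eqref{eq:unstopped}, gives
\[
\cR^a[\cM u]\ge-C(\Lambda^2\eps^2+q)\qquad\text{on }\cD\text{ for every }a.
\]
Outside $\cD$, Proposition~\ref{prop:bdry} and \eqref{eq:crude} give
$|u-u_h|\le C(\eps\sqrt{\err}+\eps^2)$. By Lemma~\ref{lem:comp},
\begin{equation}\label{eq:one}
u-u_h\le C(\eps\sqrt{\err}+\Lambda^2\eps^2+q)\qquad\text{at all nodes}.
\end{equation}

\smallskip\noindent\emph{The bound for $u_h-u$.}
Let
\[
\Sigma'=\bigl\{(t,x)\in Q:\ T-t\ge C_1R\sqrt{\err}+2\eps^2,\
\dist(x,\partial O)\ge C_1R+2\eps\bigr\}.
\]
Note that $R\sqrt{\err}=\err/\sqrt K$. On $Q\setminus\Sigma'$ and on the lateral
and terminal boundary of $\Sigma'$, Lemma~\ref{lem:env}(i) gives
\[
V-u\le C(\err/\sqrt K+\eps\sqrt{\err}+\eps^2).
\]
On $\Sigma'$, parts (ii) and (iii) allow us to apply
Proposition~\ref{prop:transfer} with $i=1$. The smooth function $\cM V$
satisfies
\[
|\cM V-V|\le C_K\eps^2,\qquad
\inf_aF^a[\cM V]\ge-c_*,\qquad c_*:=C\err/\sqrt K+C_K(\Lambda^2\eps^2+q).
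\]
Here it matters that Proposition~\ref{prop:transfer} does not multiply $c$ by a
constant depending on $H$. Since $u$ is a viscosity supersolution and $r\ge0$,
the function $\cM V-u-2c_*(T-t)$ can attain a positive maximum over $\Sigma'$
only on the lateral or terminal boundary. As $u_h\le V$, we conclude that
\begin{equation}\label{eq:two}
u_h-u\le C\err/\sqrt K+C\eps\sqrt{\err}+C_K(\Lambda^2\eps^2+q)
\qquad\text{at all nodes}.
\end{equation}

\smallskip\noindent\emph{Conclusion.}
Fix $K$ so that $C/\sqrt K\le\frac14$ in \eqref{eq:two}. Since
$C\eps\sqrt{\err}\le\frac14\err+C^2\eps^2$, the bounds \eqref{eq:one} and
\eqref{eq:two} give $\err\le\frac12\err+C(\Lambda^2\eps^2+q)$. This proves
\eqref{eq:main}. For the last assertion take $\alpha=s/(2-s)$.
\end{proof}

\section{Smooth data and lower bounds}\label{sec:smooth}

\subsection{Conditions on the data}

Call $(t,x,a)\in[0,T]\times\partial O\times A$ \emph{grazing} if
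$\vartheta^a(t,x)=0$. Write $\vartheta_\xi$ for the derivative of $\vartheta^a$
in the space direction $\xi$.

\begin{assumption}\label{ass:B}\leavevmode
\begin{enumerate}[label=\textup{(B\arabic*)}]
\item There is $G\in C_c^\infty(\R^{1+N})$ with $G=u_\partial$ on the lateral
boundary and $G(T,\cdot)=\Psi$ on $\overline O$. In a neighborhood of
$\{T\}\times\partial O$ in $Q$, it satisfies
$|\inf_aF^a[G]|\le C(T-t)(T-t+\zeta)$.
\item There is a smooth field $\Gamma(x)$ of positive definite matrices such
that, at each grazing triple,
\[
\tr(A^a\Gamma)+2L^a\zeta<0,\qquad
|\vartheta_\xi|^2+2\xi^\top\Gamma\sigma^a\vartheta_\xi+(L^a\zeta)\,\xi^\top\Gamma\xi<0
\quad\text{for }0\ne\xi\perp D\zeta .
\]
\end{enumerate}
\end{assumption}

\begin{theorem}[Smooth compatible data]\label{thm:reg}
Under Assumptions~\ref{ass:A} and~\ref{ass:B}, problem \eqref{eq:hjb} has a unique
solution, and it belongs to $W^{1,2}_\infty$. Hence the conclusions of
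Theorem~\ref{thm:main} hold.
\end{theorem}

The proof is in Appendix~\ref{app:reg}.

\begin{remark}
Condition (B1) is a compatibility condition at the corner only. It holds, for
example, if $G$ and $\inf_af^a$ vanish near $\{T\}\times\partial O$.

Condition (B2) is empty if there are no grazing triples. Suppose instead that
$\sigma^a$ does not depend on $x$ and that $D^2\zeta<0$ on $\partial O$. The
latter can be arranged for every smooth uniformly convex domain. Take
$\Gamma=-\frac12D^2\zeta$ near $\partial O$. Then
$\vartheta_\xi=-2\sigma^\top\Gamma\xi$, and (B2) reduces to
$L^a\zeta+\mu^a\cdot D\zeta<0$ at grazing triples. This follows from (A2) if the
drift does not point inward there. In particular, (A2), (A3) and (B2) hold for the
controlled operators on the disk in \cite[Examples~2 and~4]{XY}, including the
rank-one case with drift. The single rank-one operator of
\cite[Example~1]{XY} violates (A3).
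\end{remark}

\subsection{The limit of first order}

\begin{proposition}[Lower bound]\label{prop:lower}
For every symmetric positive cubature there is a problem on $O=(-1,1)$ satisfying
Assumptions~\ref{ass:A} and~\ref{ass:B} with the following property. On fine
uniform meshes with linear interpolation,
\[
\max_{n,i}|u-u_h|\ge c\Bigl(\dt+\frac{h^2}{\dt}\Bigr)\ge2ch .
\]
\end{proposition}

\begin{proof}
Take $\zeta=1-x^2$, $A=[1,2]$, $\sigma^a=a\,\eta_1^\top/|\eta_1|$, $\mu=r=0$, and
on $Q$ let $f^a=a^2+2t$ and $u=G=-x^2-t^2$. Then $F^a[u]=0$ for all $a$. By
\eqref{eq:moments}, $u-S^a[u]=\E d^2+\iota$, where $\iota\ge0$ is the mean
interpolation error of $x^2$. Thus $u\ge u_h$.

If $|x_i|\le\frac12$, no branch is stopped. Since $\sqrt{\dt}\,|\eta_1|\ge h$,
some control places both endpoints of the first pair at cell midpoints. For that
control $\iota\ge\rho_1h^2/4$, and therefore
\[
(u-u_h)(t_n,x_i)\ge\E(u-u_h)(t_{n+1},X)+\dt^2+\tfrac14\rho_1h^2 .
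\]
The corresponding chain is a martingale whose steps have variance at most
$5\dt$. Start it at time $0$ from the node nearest to $0$. By Doob's inequality,
it remains in $[-\frac12,\frac12]$ until time $\min\{T,1/160\}$ with probability
at least $\frac12$. Iterating the last inequality proves the claim.
\end{proof}

\begin{remark}[Stopping is needed]
Suppose that all branches keep their full length and masses $\rho_j/2$, and that
endpoints outside $O$ receive the boundary value. Take the control $a=1$ above,
with $f=1$ and $u=1-x^2$. At the node $1-h$ the exact value is at most $2h$,
while one branch reads a point where $u\ge c\sqrt{\dt}$. The maximal error is
then at least $c'\sqrt{\dt}$ on fine meshes, whatever the degree of the cubature.
\end{remark}

\section{Conclusions}

For weakly nondegenerate equations with smooth coefficients, a strict boundary
barrier, and a $W^{1,2}_\infty$ solution, the stopped scheme has time order above
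$1/2$ for every symmetric degree-two cubature. Its interpolation error has the
same size $h^2/\dt$ as for smooth solutions. By Theorem~\ref{thm:main} and
Proposition~\ref{prop:lower}, the supremum over all cubatures of the guaranteed
order in $h$ is exactly one in the regime $h^2\ll\dt$. We do not know whether the
threshold $2k/(2k+1)$ is sharp for a fixed $k$, or whether one fixed cubature
attains order one throughout this class.

\appendix

\section{Proof of the kernel expansion}\label{app:kernel}

Fix $z$ and $a$, and write $w(z+\eps\circ e)=\ell(x+\eps e')+\eps^2W(e)$, so that
$|W|\le H$ on $[0,2]\times\overline B_2$. Let $\ip\cdot\cdot$ be the pairing in
$e$, and let $D$ now denote the gradient in $e'$. Introduce the commuting
constant-coefficient operators
\[
\partial=\partial_{e_0}+\eps\mu(z)\cdot D,\qquad\xi=\sigma(z)^\top D,
\]
\[
T_0=\partial+\tfrac12\xi\cdot\xi,\qquad G_0=\xi,\qquad
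T_1=\frac{\E e^{\delta\partial+\sqrt\delta Z\cdot\xi}-1}{\delta},\qquad
G_1=\frac{\E[Ze^{\delta\partial+\sqrt\delta Z\cdot\xi}]}{\sqrt\delta}.
\]
The exponentials are translations. By scaling,
\begin{equation}\label{eq:scaling}
\cL_j(w-\ell)_\kappa(z)=\ip\kappa{T_jW},\qquad
\nabla_jw_{\kappa'}(z)=\eps\ip{\kappa'}{G_jW}\quad(\kappa'\in\cK_0).
\end{equation}
All operators are understood to act on the smooth kernel by duality. We may
therefore expand translations by Taylor's formula, using only the bound on $W$.
An operator is $O(\delta^n)$ if its pairings with our kernels and $W$ have this
size. A \emph{polynomial} will mean a polynomial in $(\partial_{e_0},D)$ with
bounded coefficients and with degree bounded in terms of $k$.

\smallskip\noindent\emph{Frozen coefficients.}
By symmetry and the degree of the cubature, we have the formal identity
\[
\E e^{\sqrt\delta Z\cdot\xi}-e^{\delta\xi\cdot\xi/2}=\sum_{n\ge k+1}\delta^np_n(\xi),
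\]
with $p_n$ homogeneous of degree $2n$. Since $\delta^k=\eps$, it follows that
\[
T_1=\mathsf S\,T_0+\eps\,P\cdot G_0+O(\eps^2),\qquad
\mathsf S=\sum_{n=0}^{2k-1}\frac{(\delta T_0)^n}{(n+1)!}.
\]
Here $P$ is a vector of polynomials, each monomial of which contains at least
three space derivatives. Multiplying by the truncated inverse series of
$\mathsf S$ gives the same relation with $T_0$ and $T_1$ exchanged. In either
case,
\begin{equation}\label{eq:frozen}
\ip\kappa{T_jW}=\ip{\tilde\kappa}{T_iW}+\eps\ip\kappa{P\cdot G_0W}+O(\eps^2),
\end{equation}
where $\tilde\kappa$ is the adjoint of a fixed polynomial in $\delta T_0$, with
constant term one, applied to $\kappa$. Thus $\tilde\kappa-\kappa$ is a
combination of derivatives of $\kappa$ with coefficients $O(\delta)$. These
derivatives form $\cN'(\kappa)$. The coefficients of the first space derivatives
are $O(\eps)$, since they come only from $\eps\mu\cdot D$. In particular,
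\begin{equation}\label{eq:tmom}
\int\tilde\kappa=\int\kappa,\qquad\int e'\tilde\kappa=O(\eps).
\end{equation}

\smallskip\noindent\emph{Variable coefficients.}
Put $\widehat T_iW(e)=(\cL_i(w-\ell))(z+\eps\circ e)$ and
$\sigma_l=\partial_{x_l}\sigma(z)$. Write
\[
\sigma(z+\eps\circ e)=\sigma(z)+\eps\mathsf s(e),\qquad
\mu(z+\eps\circ e)=\mu(z)+\eps\mathsf m(e).
\]
Then $\mathsf s=\sum_le_l\sigma_l+O(\eps)$ and $\mathsf m=O(1)$ in every $C^n$
norm on bounded sets. We claim that
\begin{equation}\label{eq:unfreeze}
\ip{\tilde\kappa}{(\widehat T_i-T_i)W}
=\eps\sum_{l=1}^N\ip{e_l\tilde\kappa}{(\sigma_l^\top D)\cdot G_iW}+O(\eps^2).
\end{equation}
For $i=0$, expand $\sigma\sigma^\top$ and integrate the remainder by parts. For
$i=1$, the scaled step from $e$ is the frozen translation plus the space
displacement $\sqrt\delta\,\eps\,v(e)$, where
$v=\mathsf sZ+\sqrt\delta\,\eps\,\mathsf m$. This displacement pushes the density
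$\tilde\kappa$ forward to
\[
\tilde\kappa-\sqrt\delta\,\eps\operatorname{div}(\tilde\kappa v)+O(\delta\eps^2).
\]
Divide by $\delta$ and average in $Z$. The left side of \eqref{eq:unfreeze}
becomes $\eps\ip{\tilde\kappa}{(\mathsf s^\top D)\cdot G_1W}+O(\eps^2)$. Since
$\E Z=0$, we have $G_1=O(1)$, so $\mathsf s$ may be replaced by
$\sum_le_l\sigma_l$. This proves \eqref{eq:unfreeze}.

\smallskip\noindent\emph{The terms of order $\eps$.}
Again because $\E Z=0$,
\[
G_1=\Bigl(e^{\delta\partial}\int_0^1\E\bigl[ZZ^\top e^{s\sqrt\delta Z\cdot\xi}\bigr]ds\Bigr)G_0 .
\]
The matrix in parentheses is a power series in $\delta$ with constant term
$I_p$. Truncating it or its inverse, we can write each of $G_0,G_1$ as a
polynomial matrix times $G_j$, up to $O(\delta^k)=O(\eps)$. Hence, up to
$O(\eps^2)$, the terms of order $\eps$ in \eqref{eq:frozen} and
\eqref{eq:unfreeze} are bounded combinations of the components of
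$\eps\ip{\kappa'}{G_jW}$. The kernel $\kappa'$ runs over a finite list of two
types:
\begin{itemize}
\item derivatives of $\kappa$ containing at least three space derivatives;
\item $D_n(e_l\kappa_1)$ and its derivatives, where $\kappa_1$ is $\kappa$ or a
derivative of $\kappa$.
\end{itemize}
In the second type we may omit the first space derivatives $\kappa_1$, whose
coefficients in $\tilde\kappa$ are $O(\eps)$. All other $\kappa_1$ satisfy
$\int e_l\kappa_1=0$; for $\kappa_1=\kappa$ this is the assumption
$\kappa\in\cK_1$. Integration by parts now shows that every listed kernel lies in
$\cK_0$. Call this list $\cN(\kappa)$. By \eqref{eq:scaling},
\begin{equation}\label{eq:principal}
|\ip\kappa{T_jW}-\ip{\tilde\kappa}{\widehat T_iW}|
\le C\sum_{\kappa'\in\cN(\kappa)}|\nabla_jw_{\kappa'}(z)|+C\eps^2 .
\end{equation}

\smallskip\noindent\emph{Lower-order terms.}
Both $F_0^a[\ell]$ and $F_1^a[\ell]$ equal the smooth function
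$g=\mu\cdot D_x\ell-r\ell+f$. Also $\ell_\kappa=\ell\int\kappa$, and
\eqref{eq:tmom} gives $g_{\tilde\kappa}(z)=g(z)\int\kappa+O(\eps^2)$. Therefore,
at $z$,
\begin{align*}
(\cL_j-r)w_\kappa+f\textstyle\int\kappa&=\ip\kappa{T_jW}+g\textstyle\int\kappa+O(\eps^2),\\
(F_i^a[w])_{\tilde\kappa}&=\ip{\tilde\kappa}{\widehat T_iW}+g\textstyle\int\kappa+O(\eps^2).
\end{align*}
Subtracting and using \eqref{eq:principal} proves Lemma~\ref{lem:kernel}. \qed

\section{Second derivatives up to the boundary}\label{app:reg}

We prove Theorem~\ref{thm:reg}. Write $s=T-t$. For large $\lambda$,
\[
c^a:=(r^a+\lambda)\zeta-L^a\zeta\ge\beta\qquad\text{on }Q,
\]
so $e^{\lambda s}\zeta$ is a common strict barrier. By
\cite[Theorems~3.3 and~3.5]{PRR}, comparison holds and \eqref{eq:hjb} has a unique
continuous solution. The function $w=e^{-\lambda s}(u-G)$ has zero data and solves
\[
\inf_a(\mathcal A^aw+g^a)=0,\qquad
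\mathcal A^a=L^a-r^a-\lambda,\qquad g^a=e^{-\lambda s}F^a[G].
\]
We estimate $v=w/\zeta$. The value of $\lambda$ is fixed in Step~3.

\smallskip\noindent\emph{Step 1: the terminal time.}
By (B1) there are $y_1>0$ and a smooth $\chi(x)\ge0$, vanishing where
$\zeta\le y_1$, such that $|\inf_ag^a|\le C(\chi+s\zeta+s^2)$ on $Q$. We have
$\mathcal A^a(s\chi)\le-\chi+Cs\zeta$ and
$\mathcal A^a(s^2\zeta)\le-2s\zeta-\beta s^2$. Comparison gives
$|w|\le C(s\chi+s^2\zeta)$. Hence
\begin{equation}\label{eq:vs}
|v|\le Cs\ \text{ everywhere},\qquad|v|\le Cs^2\ \text{ where }\zeta\le y_1 .
\end{equation}
We claim that, for $s,s'\in[0,T]$ and $x,x'\in O$,
\begin{equation}\label{eq:term}
v(T-s',x')-2v(T-s,x)\le C(s^2+|x'-x|^2+|s'-2s|).
\end{equation}
Since $v$ is bounded, we may assume $2s\le T$ and
$|\zeta(x)-\zeta(x')|\le y_1/2$. If both points lie in $\{\zeta\le y_1\}$, use
\eqref{eq:vs}. Otherwise both lie in $\{\zeta\ge y_1/2\}$.

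In that case let $\bar w$ be the value function of the same control problem in
the whole space, with zero terminal cost. The cost of a fixed control over a
time interval of length $s$ is $O(s)$ in $C^2(\R^N)$. Shifting the interval and
the control by $t'$ changes that cost by $O(s|t'|)$. So $\bar w$ is Lipschitz in
time, and the size, Lipschitz constant and semiconcavity constant of
$\bar w(T-s,\cdot)$ are $O(s)$. Under any control, the discounted expectation of
$\bar w(T-s,\cdot)$ after time $s$ is therefore at most $\bar w(T-s,x)+Cs^2$.
Dynamic programming gives
\[
\bar w(T-2s,x)\le2\bar w(T-s,x)+Cs^2 .
\]
These facts imply \eqref{eq:term} for $\bar w/\zeta$ on $\{\zeta\ge y_1/2\}$.
Take a smooth $\chi_1\ge0$ that equals $1$ on $\partial O$ and vanishes on this
set. For large $C'$ we have $\mathcal A^a(s\chi_1+C's^2)\le0$. Comparison gives
$|w-\bar w|\le C(s\chi_1+C's^2)$, which completes the proof of \eqref{eq:term}.

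\smallskip\noindent\emph{Step 2: four additional variables.}
Let $W^1,\dots,W^4$ be independent Brownian motions in $\R^p$. Consider the
controlled process $\mathbf Z_\theta=(t,x,z,I)$, now with $z\in\R^4$, given by
\begin{align*}
dt&=|z|^2d\theta,&
dx&=\sum_lz_l\sigma\,dW^l+(|z|^2\mu+\sigma\vartheta)\,d\theta,\\
dI&=c\,d\theta,&
dz_l&=\tfrac12\vartheta\cdot dW^l+\tfrac12z_lL\zeta\,d\theta .
\end{align*}
By It\^o's formula, $\zeta(x)-|z|^2$ is constant. We start with $I=0$ on the
compact smooth hypersurface $\mathbb M=\{(x,z):\zeta(x)=|z|^2\}$. On functions of
$(t,x)$ the generator is then $\mathcal G=\zeta L+\sigma\vartheta\cdot D$, and
$(\mathcal G-c)\varphi=\mathcal A(\zeta\varphi)$. Thus $v$ is a bounded continuous
viscosity solution of $\inf_a(\mathcal G^av-c^av+g^a)=0$ in $[0,T)\times O$.

We have $\mathcal G\zeta^{-1}=-\zeta^{-1}L\zeta\le C\zeta^{-1}$. Hence, from a
starting point in $O$, the probability of reaching $\{\zeta\le y\}$ before a fixed
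time $\theta_0$ tends to zero with $y$, uniformly in the control. Continuous
viscosity solutions satisfy the dynamic programming principle on compact
subdomains \cite{Lions}. Exhausting $O$, we obtain
\begin{equation}\label{eq:dpp}
v(\mathbf Z_0)\le\E\Bigl[\int_0^\varpi e^{-I}g\,d\theta
+e^{-I_\varpi}v(\mathbf Z_\varpi)\Bigr]
\end{equation}
for every control and every stopping time $\varpi\le\theta_0$ with
$t_\varpi\le T$. For any given tolerance, there is also a control for which
equality holds within that tolerance at the largest such $\varpi$. By the
submartingale property behind \eqref{eq:dpp}, it then holds at all of them. A
control for the $(t,x)$ process driven by a Brownian motion $\bar W$ is realized
in the larger system by taking $(dW^l)_l$ to have component $d\bar W$ along
$z/|z|$ and independent components in the orthogonal directions.

\smallskip\noindent\emph{Step 3: a contracting quadratic form.}
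Let $\dot{\mathbf Z}=(\dot t,\dot x,\dot z,\dot I)$ solve the linearized
equations, and put $\mathsf n=D\zeta\cdot\dot x-2z\cdot\dot z$. Let $\mathfrak L$
be the generator of $(\mathbf Z,\dot{\mathbf Z})$ minus $c$. The operator
$\mathfrak L_0=\mathfrak L+\lambda\zeta$ does not depend on $\lambda$ when it acts
on functions independent of $I$ and $\dot I$. Below, $c_1>0$ may decrease from
line to line.

Let $P_0=\dot x^\top\Gamma\dot x+|\dot z|^2$. Where $z=0$, $\vartheta=0$ and
$\dot t=0$, the coefficients of $(t,x,z)$ vanish, and
\[
d\dot x=\sum_l\dot z_l\sigma\,dW^l+\sigma\vartheta_{\dot x}\,d\theta,\qquad
d\dot z_l=\tfrac12\vartheta_{\dot x}\cdot dW^l+\tfrac12\dot z_lL\zeta\,d\theta .
\]
At such points $c=-L\zeta$, so
\[
\mathfrak L_0P_0=|\vartheta_{\dot x}|^2+2\dot x^\top\Gamma\sigma\vartheta_{\dot x}
+(L\zeta)\dot x^\top\Gamma\dot x+\bigl(\tr(A^a\Gamma)+2L\zeta\bigr)|\dot z|^2 .
\]
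By (B2), this is negative if $\mathsf n=0$ and $(\dot x,\dot z)\ne0$. Compactness
and homogeneity give, on all of $[0,T]\times\mathbb M\times A$,
\[
\mathfrak L_0P_0\le-c_1P_0+C(\zeta+|\vartheta|^2)P_0+C(\dot t^2+\mathsf n^2).
\]
The drift of $\zeta$ is $\zeta L\zeta+|\vartheta|^2$, and its noise has size
$\sqrt\zeta\,|\vartheta|$. Multiplying $P_0$ by $e^{-K_1\zeta}$ therefore adds,
apart from that factor, the term $-K_1|\vartheta|^2P_0$ and errors bounded by
$(|\vartheta|^2+CK_1^2\zeta)(P_0+\dot t^2)$. Also,
\[
\mathfrak L_0\dot t^2\le-\tfrac12\beta\dot t^2+C\zeta(\dot t^2+|\dot z|^2).
\]
Choose $K_1$ and then $K_2$ large. The form $P_1=e^{-K_1\zeta}P_0+K_2\dot t^2$
satisfies $\mathfrak L_0P_1\le-c_1P_1+C\zeta P_1+C\mathsf n^2$. Now fix $\lambda$
large enough to absorb $C\zeta P_1$. Finally,
$\mathfrak L\dot I^2\le-\frac12\beta\dot I^2+CP_1$. Adding a small multiple of
$\dot I^2$ to $P_1$ gives a form $P$ with
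\begin{equation}\label{eq:P}
P\asymp|\dot{\mathbf Z}|^2,\qquad\mathfrak LP\le-c_1P+C\mathsf n^2 .
\end{equation}

Let $\mathbf Z_0^\alpha$, $|\alpha|\le1$, be a smooth curve of starting points
with $t<T$, $(x,z)\in\mathbb M$, $z\ne0$ and $I=0$. Use the same control and
noise for all $\alpha$. The solution has a version that is $C^2$ in $\alpha$
\cite{Kunita}; denote its derivatives by $\dot{\mathbf Z}$ and
$\ddot{\mathbf Z}$. The second derivative solves the linearized equations with
extra drift and noise of size $O(|\dot{\mathbf Z}|^2)$. Differentiating the
constraint gives $\mathsf n(\dot{\mathbf Z})=0$ and
$\mathsf n(\ddot{\mathbf Z})=O(|\dot{\mathbf Z}|^2)$.

Extend $\mathfrak L$ to these variables, and put
$\mathsf N=(P(\ddot{\mathbf Z})+P(\dot{\mathbf Z})^2)^{1/2}$. By \eqref{eq:P},
\[
(\mathfrak L+c)\mathsf N^2\le c\,\mathsf N^2+C\mathsf N|\dot{\mathbf Z}|^2 .
\]
Concavity of the square root, regularized at zero, gives
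$\mathfrak L\mathsf N\le-\frac12\beta\mathsf N+C|\dot{\mathbf Z}|^2$. For large
$K_3$, the function $\mathcal V=\mathsf N+K_3P(\dot{\mathbf Z})$ is comparable to
$|\dot{\mathbf Z}|^2+|\ddot{\mathbf Z}|$ and satisfies
$\mathfrak L\mathcal V\le-c_1\mathcal V$. Thus, for bounded stopping times with
$t^\alpha_\varpi\le T$,
\begin{equation}\label{eq:lyap}
\E\Bigl[e^{-I^\alpha_\varpi}\mathcal V^\alpha_\varpi
+c_1\int_0^\varpi e^{-I^\alpha}\mathcal V^\alpha d\theta\Bigr]\le\mathcal V^\alpha_0 .
\end{equation}

\smallskip\noindent\emph{Step 4: semiconcavity on $\mathbb M$.}
Use a nearly optimal control for $\mathbf Z^0_0$. Let $\varpi$ be the first time
that $\max_\alpha t^\alpha=T$, or $\max_\alpha|I^\alpha-I^0|=1$, or
$\theta=\theta_0$. Put $\mathcal W=\int_{-1}^1\mathcal V^\alpha d\alpha$. Up to
$\varpi$, the second difference of $e^{-I}g$ over $\alpha=-1,0,1$ is at most
$Ce^{-I^0}\mathcal W$. If $\varpi<\theta_0$, the second difference of $e^{-I}v$ at
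$\varpi$ satisfies the same bound:
\begin{itemize}
\item If $\max_\alpha|I^\alpha-I^0|=1$, then $\mathcal W$ is bounded below, and
$v$ is bounded.
\item If $t^\alpha=T$ for some $|\alpha|<1$, then $\dot t^\alpha=0$. Hence
$s\le C\mathcal W$ along the whole curve, and \eqref{eq:vs} applies.
\item If $t^{-1}=T$, then $v(\mathbf Z^{-1})=0$ and $|s^1-2s^0|\le C\mathcal W$.
Moreover $s^0$, $s^1$, $|x^1-x^0|$ and $|I^1-I^0|$ are $O(\sqrt{\mathcal W})$. Use
\eqref{eq:term} and \eqref{eq:vs}. The case $t^1=T$ is symmetric.
\end{itemize}
If $\varpi=\theta_0$, this second difference is $O(e^{-\beta\theta_0})$. Combine
\eqref{eq:dpp} with \eqref{eq:lyap}, and let the tolerance tend to zero and
$\theta_0\to\infty$. We obtain
\begin{equation}\label{eq:semi}
v(\mathbf Z_0^1)+v(\mathbf Z_0^{-1})-2v(\mathbf Z_0^0)
\le C\max_\alpha\bigl(|\dot{\mathbf Z}_0^\alpha|^2+|\ddot{\mathbf Z}_0^\alpha|\bigr).
\end{equation}

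\smallskip\noindent\emph{Step 5: return to $O$.}
Apply \eqref{eq:semi} to short geodesics of $[0,T)\times\mathbb M$, parametrized
by a multiple of $\alpha^2$. This gives a uniform local Lipschitz bound, so
$|\partial_tv|\le C$ and $|Dv|\le C\zeta^{-1/2}$. Hence $\partial_tu$ and $Du$ are
bounded.

By \eqref{eq:semi}, $v(t,\cdot)$ is locally semiconcave in $O$, and thus twice
differentiable almost everywhere. For a unit vector $\xi$, the fields
$X_l=z_l\,\xi\cdot D_x+\frac12\zeta_\xi\,\partial_{z_l}$ are smooth and tangent to
$\mathbb M$. Applying \eqref{eq:semi} to their integral curves gives
\[
w_{\xi\xi}-\zeta_{\xi\xi}v=\zeta v_{\xi\xi}+2\zeta_\xi v_\xi
=\sum_{l=1}^4X_l^2v\le C\qquad\text{almost everywhere}.
\]
The singular part of $D^2w$ is nonpositive. Therefore $CI_N-D^2u$ is a
nonnegative matrix-valued measure.

By (A3) and compactness, there is a finite set $A_0\subset A$ such that
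$\bar A=\sum_{a\in A_0}A^a$ is uniformly positive definite on $Q$. For linear
equations with smooth coefficients, viscosity subsolutions are distributional
subsolutions \cite{Ishii}. Summing $F^a[u]\ge0$ over $A_0$ gives
$\tr(\bar AD^2u)\ge-C$. The measure $CI_N-D^2u$ thus has a bounded density, and
$u\in W^{1,2}_\infty$. \qed

\end{document}
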